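\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\holder}[1]{\|#1\|_\frac12}

\title{A Simple Integral For A Simple Search Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize is hidden in one of finitely many boxes according to a known
probability density that takes at least two distinct positive values. Buck and
Wiedemann found an asymptotic formula for the least expected work of finding
the prize in the $k$th Cartesian power of this problem. We give a short,
self-contained proof of their formula. The work is written exactly as a
one-dimensional integral, and one application of dominated convergence treats
the lattice and non-lattice cases together. No limit theorem of probability is
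assumed.
\end{abstract}
\maketitle

\section{The Problem}\label{sec:problem}

One of $N$ boxes holds a prize, and we know the probability $p(j)$ that it is
box $j$. We call $p$ the \emph{hiding density}. If the boxes are opened one at a
time, how many should we expect to open? Moving a likelier box ahead of a less
likely one, by exchanging the two, can only help. So if the boxes are numbered
with $p(1)\geq\cdots\geq p(N)$, the least expected number of openings, or
\emph{ideal work}, is
$$
W_I(p)=\sum_{j=1}^N j\,p(j).
$$
Information theorists know this quantity as the expected number of guesses
\cite{Massey,Arikan}.

The \emph{Cartesian power} $p^{\times k}$ is the density on $N^k$ boxes that
gives the box $(j_1,\ldots,j_k)$ the probability $p(j_1)\cdots p(j_k)$. Boxes
with $p(j)=0$ contribute nothing to the ideal work of any power, so we discard
them and assume that every $p(j)$ is positive. It is known \cite{BW,Arikan} that
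$W_I(p^{\times k})^{1/k}$ tends to
$$
\holder{p}=\Bigl(\sum_j\sqrt{p(j)}\Bigr)^2 .
$$
The main theorem of Buck and Wiedemann \cite[Theorem 9]{BW}, whose terminology
we follow, is much more precise. When $p$ takes at least two distinct positive
values, it gives $W_I(p^{\times k})$ to within a factor $1+o(1)$. That result is
Theorem~\ref{thm:main} below.

Their proof, the only earlier one we know of, expresses the work through a
convolution of measures, tilts the convolution, and then calls on two theorems
from \cite{GK}: the local limit theorem in the lattice case and the
Cram\'er--Esseen expansion in the non-lattice case. We need neither theorem.
Beyond calculus and dominated convergence, we use only two textbook identities:
\begin{align}
e^{-|x|/2}&=\frac2\pi\int_{-\infty}^{\infty}\frac{e^{itx}}{1+4t^2}\,dt
   &&(x\in\mathbf{R}),\label{eqn:cauchy}\\
\sum_{m=-\infty}^{\infty}\frac{1}{1+(\pi m/y)^2}&=\frac{y}{\tanh y}
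   &&(y>0).\label{eqn:euler}
\end{align}
The first is the Fourier transform of a Cauchy density. The second is Euler's
partial fraction expansion of the hyperbolic cotangent, and it serves only to
put the lattice constant in closed form.

\section{A Simple Integral}\label{sec:integral}

The definition of $W_I$ requires the boxes to be sorted, which is awkward for
a product. Our first step is a formula in which the order plays no part.

\begin{theorem}\label{thm:integral}
For any hiding density $p$ on finitely many boxes,
$$
W_I(p)=\frac12+\frac1\pi\int_{-\infty}^{\infty}
\Bigl|\sum_j p(j)^{\frac12+it}\Bigr|^2\frac{dt}{1+4t^2}.
$$
\end{theorem}

\begin{proof}
Sort the boxes as above. Exactly $2m-1$ ordered pairs $(j,l)$ have
$\max(j,l)=m$, so
\begin{equation}\label{eqn:pairs}
\sum_{j,l}\min\bigl(p(j),p(l)\bigr)=\sum_m(2m-1)p(m)=2W_I(p)-1.
\end{equation}
For positive $y$ and $z$, identity \eqref{eqn:cauchy} gives
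\begin{equation}\label{eqn:min}
\min(y,z)=\sqrt{yz}\,e^{-|\log(y/z)|/2}
=\frac2\pi\int_{-\infty}^{\infty}
 \frac{y^{\frac12+it}\,z^{\frac12-it}}{1+4t^2}\,dt.
\end{equation}
Put $y=p(j)$ and $z=p(l)$, and sum over $j$ and $l$.
\end{proof}

Both ingredients are known. The count \eqref{eqn:pairs} is another form of
\cite[Lemma 2]{BW}, and \eqref{eqn:min} is the spectral representation of the
``intersection kernel'' used by Vedaldi and Zisserman \cite{VZ}.

When $p$ is replaced by $p^{\times k}$, the sum in Theorem~\ref{thm:integral} is
simply raised to the $k$th power. To normalize that sum, let
$$
q(j)=\frac{\sqrt{p(j)}}{\sum_l\sqrt{p(l)}},\qquad
f(t)=\Bigl|\sum_j q(j)\,p(j)^{it}\Bigr|^2,\qquad
w(t)=\frac1{1+4t^2}.
$$
Since $q$ is a probability density, $0\leq f\leq1$. We have the following exact
formula, which is the Fourier dual of \cite[Theorem 8]{BW}.

\begin{corollary}\label{cor:power}
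For every $k\geq1$,
$$
W_I(p^{\times k})=\frac12+\frac{\holder{p}^k}{\pi}
\int_{-\infty}^{\infty}f(t)^k\,w(t)\,dt.
$$
\end{corollary}

\section{How Large Is The Integral?}\label{sec:size}

For large $k$ we expect the integral to be governed by the set of \emph{peaks}
$$
\Lambda=\{t\in\mathbf{R}\mid f(t)=1\}.
$$
Write $x_{jl}=\log\bigl(p(j)/p(l)\bigr)$. Expanding the square that defines $f$
gives
\begin{equation}\label{eqn:cos}
1-f(t)=\sum_{j,l}q(j)q(l)\bigl(1-\cos(tx_{jl})\bigr).
\end{equation}
Every term is nonnegative, so
\begin{equation}\label{eqn:peaks}
\Lambda=\{t\mid tx_{jl}\in2\pi\mathbf{Z}\text{ for all }j,l\}.
\end{equation}
It follows from \eqref{eqn:cos} and \eqref{eqn:peaks} that all peaks have the
same shape. For $s\in\Lambda$, as $v\to0$,
\begin{equation}\label{eqn:taylor}
f(s+v)=f(v)=1-\tfrac12\sigma^2v^2+o(v^2),
\qquad\text{where}\quad
\sigma^2=\sum_{j,l}q(j)q(l)\,x_{jl}^2 .
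\end{equation}

The obstacle to Laplace's method is that $f$ may also come arbitrarily close to
$1$ far from any peak. A single term of \eqref{eqn:cos} controls all of these
near misses at once.

\begin{theorem}\label{thm:peaks}
If $p$ takes at least two distinct positive values, then $\sigma>0$ and
$$
\lim_{k\to\infty}\sqrt k\int_{-\infty}^{\infty}f(t)^k\,w(t)\,dt
=\frac{\sqrt{2\pi}}{\sigma}\sum_{s\in\Lambda}w(s).
$$
\end{theorem}

\begin{proof}
Fix two boxes $j,l$ for which $a=x_{jl}$ is positive. Their existence shows that
$\sigma>0$. Let $S=(2\pi/a)\mathbf{Z}$, which contains $\Lambda$ by
\eqref{eqn:peaks}. Keep only the $(j,l)$ term of \eqref{eqn:cos}, and use
$1-\cos\theta=2\sin^2(\theta/2)\geq2\theta^2/\pi^2$ for $|\theta|\leq\pi$. For
$s\in S$ and $|v|\leq\pi/a$ we obtain
\begin{equation}\label{eqn:gauss}
0\leq f(s+v)\leq1-q(j)q(l)\bigl(1-\cos(av)\bigr)\leq1-cv^2\leq e^{-cv^2},
\end{equation}
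where $c=2q(j)q(l)a^2/\pi^2>0$.

Cut the line into intervals of length $2\pi/a$ centered at the points of $S$,
and substitute $t=s+u/\sqrt k$ on the interval centered at $s$:
$$
\sqrt k\int_{-\infty}^{\infty}f(t)^k\,w(t)\,dt
=\sum_{s\in S}\int_{|u|\leq\pi\sqrt k/a}
f\Bigl(s+\frac u{\sqrt k}\Bigr)^k\,w\Bigl(s+\frac u{\sqrt k}\Bigr)\,du.
$$
Regard the integrand on the right as a function of $(s,u)\in S\times\mathbf{R}$,
equal to zero when $|u|>\pi\sqrt k/a$. By \eqref{eqn:gauss} it lies between $0$
and
$$
e^{-cu^2}\max_{|v|\leq\pi/a}w(s+v).
$$
This bound does not depend on $k$. Its integral over $u$, summed over $s\in S$,
is finite, because the maximum is $O(s^{-2})$ as $|s|\to\infty$. By dominated
convergence we may therefore take the limit with $s$ and $u$ fixed.

If $s\notin\Lambda$, then $f(s+u/\sqrt k)\to f(s)<1$, and the integrand tends to
$0$. If $s\in\Lambda$, then $f(s+u/\sqrt k)=1-\sigma^2u^2/(2k)+o(1/k)$ by
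\eqref{eqn:taylor}, and the integrand tends to $e^{-\sigma^2u^2/2}w(s)$. The
integral of this over $u$ is $w(s)\sqrt{2\pi}/\sigma$.
\end{proof}

Theorem~\ref{thm:peaks} does the job that the two limit theorems do in
\cite{BW}. Rescaling a characteristic function near a peak is the classical
route to local limit theorems; see \cite{GK} and, for the non-lattice case, Shepp
\cite{Shepp}. Keeping one pair of boxes in \eqref{eqn:gauss} is in the spirit of
the ``Bernoulli part'' method of Kolmogorov and McDonald, described in
\cite{GW}. The argument is short here because \eqref{eqn:gauss} covers the whole
line and $w$ decays like $t^{-2}$. Nothing has to be smoothed or truncated.

\section{Cartesian Powers}\label{sec:powers}

All that remains is to list the peaks. Only now do the two cases part company.

\begin{definition}
Suppose that the numbers $x_{jl}$ are not all zero. We are in the \emph{lattice
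case} if they are all integer multiples of one real number. The additive group
they generate is then $b\mathbf{Z}$ for a unique $b>0$, called the
\emph{period}. Otherwise we are in the \emph{non-lattice case}.
\end{definition}

In \cite{BW} the lattice case is the one in which the $x_{jl}$ lie in an
arithmetic progression. This is the same condition, because $x_{jj}=0$.

\begin{theorem}[Buck and Wiedemann]\label{thm:main}
Let $p$ be a hiding density on finitely many boxes that takes at least two
distinct positive values. Define $\sigma>0$ by
$$
\sigma^2=\holder{p}^{-1}\sum_{j,l}\sqrt{p(j)p(l)}\,\log^2\frac{p(j)}{p(l)},
$$
the sum being over boxes of positive probability. Then the following hold as
$k\to\infty$.
\begin{enumerate}
\item In the non-lattice case,
$$
W_I(p^{\times k})\sim\frac{2\holder{p}^k}{\sigma\sqrt{2\pi k}}.
$$
\item In the lattice case with period $b$,
$$
W_I(p^{\times k})\sim\frac{b\,\holder{p}^k}{2\sigma\sqrt{2\pi k}\,\tanh(b/4)}.
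$$
\end{enumerate}
\end{theorem}

\begin{proof}
This $\sigma$ is the one in \eqref{eqn:taylor}. At least two boxes have positive
probability, so $\holder{p}>1$ and $\holder{p}^k/\sqrt k\to\infty$. The term
$\frac12$ in Corollary~\ref{cor:power} is therefore negligible, and
Theorem~\ref{thm:peaks} gives
$$
W_I(p^{\times k})=\frac{2\holder{p}^k}{\sigma\sqrt{2\pi k}}
\Bigl(\sum_{s\in\Lambda}\frac1{1+4s^2}+o(1)\Bigr).
$$
By \eqref{eqn:peaks}, a nonzero peak $s$ makes every $x_{jl}$ an integer
multiple of $2\pi/s$. So in the non-lattice case $\Lambda=\{0\}$ and the sum is
$1$. In the lattice case the $x_{jl}$ generate $b\mathbf{Z}$, so
\eqref{eqn:peaks} says that $s$ is a peak exactly when $sb\in2\pi\mathbf{Z}$. By
\eqref{eqn:euler} the sum is then
\[
\sum_{m=-\infty}^{\infty}\frac1{1+(4\pi m/b)^2}=\frac{b/4}{\tanh(b/4)}.
\qedhere
\]
\end{proof}

The two formulas are thus a single sum over the peaks of $f$, and the
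non-lattice constant is the contribution of the peak at the origin.

\end{document}
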